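# A Short Coupling Proof of Asymptotic Normality for Adaptive Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

In an *adaptive experiment*, the probability of treatment is revised as data arrive, so the samples are dependent. Kato, Ishihara, Honda, and Narita (2020) proved that their *adaptive augmented inverse probability weighting* (A2IPW) estimator of the *average treatment effect* (ATE) is nevertheless asymptotically normal, with no condition on convergence rates. Their proof, like the later proofs known to us, relies on a martingale central limit theorem. We prove the same theorem, under the same assumptions, from the central limit theorem for independent samples. We run a non-adaptive experiment on the same subjects with the same random numbers. The differences between the scores of the two experiments are bounded, uncorrelated, and vanishing, so they do not affect the limit. The proof never calculates the variance of the adaptive score, and it also gives a mean-square approximation of the estimator by an average of independent variables.

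## 1 Introduction

The precision of an experiment depends on how its subjects are divided between treatment and control. Because the best division depends on unknown outcome variances, it is natural to learn it during the experiment (van der Laan, 2008; Hahn et al., 2011). Kato et al. (2020) proposed updating both the assignment probability and an outcome regression after every subject. Their main result, Theorem 1 of that paper, states that the resulting A2IPW estimator has the normal limit that one would obtain by knowing the limiting assignment probability and the true regression from the start. The efficiency of their design follows from this theorem.

The difficulty is that each assignment depends on all earlier outcomes. Existing proofs expand the second moment of the adaptive score, show that it stabilizes, and then leave the dependence to a *martingale central limit theorem* (CLT).

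In this paper, we remove the dependence before taking a limit. A treatment is assigned by comparing a uniform random number with the current assignment probability. Comparing the same number with the limiting probability defines a second experiment, whose samples are *independent and identically distributed* (i.i.d.). The two experiments rarely disagree at late periods, and their discrepancies at different periods are uncorrelated. Coupling through a common uniform variable is a classical device, and Li & Owen (2023) made a closely related comparison for batch experiments.

Our contributions are the following: (i) We prove Theorem 1 of Kato et al. (2020) at full strength without martingale limit theory, and obtain a stronger conclusion. (ii) We show that the same coupling handles unbounded outcomes and vanishing assignment probabilities without a Lindeberg condition.

**Organization of this Paper:** Section 2 describes the model and earlier work. Section 3 introduces the coupling, states the results, and compares the proofs. The complete proof of the main theorem is in Appendix B, and it uses only the textbook facts in Appendix A. Appendix C proves the extension, which the main theorem does not need.

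## 2 Problem Setting

We use the model of Kato et al. (2020) and most of their notation.

### 2.1 Data Generating Process

Subject $t\in\mathbb N$ has a covariate $X_t\in\mathcal X$ with distribution $P_X$ and real potential outcomes $Y_t(0)$ and $Y_t(1)$. The triples $(X_t,Y_t(0),Y_t(1))$ are i.i.d. Independently of these triples, let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $[0,1]$. The action and the observed outcome are

$$A_t=\mathbb 1\big[\xi_t\le \pi_t(1\mid X_t,\Omega_{t-1})\big],\qquad Y_t=Y_t(A_t),\tag{1}$$

where $\Omega_{t-1}=\{(X_s,A_s,Y_s)\}_{s<t}$ is the history. The *policy* $\pi_t$ is a measurable function with values in $(0,1)$ that satisfies $\pi_t(0\mid\cdot)=1-\pi_t(1\mid\cdot)$.

**Remark 1** (Generality of the Model)**.** The uniform variables in (1) already appear in Section 2.1 of Kato et al. (2020). If the data are specified only by the sequential law $p(x)\pi_t(a\mid x,\Omega_{t-1})p(y\mid a,x)$, then drawing each $Y_t(k)$ from $p(\cdot\mid k,X_t)$ and applying (1) reproduces that law. The assumptions and the conclusion of their theorem depend only on this law, so the representation loses no generality.

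### 2.2 Average Treatment Effect Estimation

The target is $\theta_0=\mathbb E[Y_t(1)-Y_t(0)]$. For $\eta=(q,m_1,m_0)\in(0,1)\times\mathbb R^2$, the augmented inverse probability weighting score (Robins et al., 1994) is

$$\psi(a,y;\eta)=\frac{a(y-m_1)}{q}-\frac{(1-a)(y-m_0)}{1-q}+m_1-m_0.\tag{2}$$

Let $\hat f_{t-1}(k,x)$ be an estimator of $\mathbb E[Y_t(k)\mid X_t=x]$ that is a measurable function of $(x,\Omega_{t-1})$, and put

$$\eta_t(x)=\big(\pi_t(1\mid x,\Omega_{t-1}),\ \hat f_{t-1}(1,x),\ \hat f_{t-1}(0,x)\big).$$

The A2IPW estimator is

$$\hat\theta^{\mathrm{A2IPW}}_T=\frac1T\sum_{t=1}^T h_t,\qquad h_t=\psi\big(A_t,Y_t;\eta_t(X_t)\big).$$

**Assumption 1** (Boundedness)**.** For some constants $C_1$ and $C_2$, the bounds $1/\pi_t(k\mid x,\Omega_{t-1})\le C_1$ and $|Y_t|\le C_2$ hold for all $t$, $k$, and $x$.

**Notations:** We write $f^*(k,x)$ and $v^*(k,x)$ for the conditional mean and variance of $Y_t(k)$ given $X_t=x$, and set $\theta_0(x)=f^*(1,x)-f^*(0,x)$. The symbol $\mathbb E_{\xi_t}$ denotes integration over $\xi_t$ alone, with all covariates, all potential outcomes, and the other uniform variables held fixed. The norm $\|\cdot\|$ is the $\ell_1$ norm on $\mathbb R^3$, and $\mathcal N(0,0)$ is the point mass at zero.

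### 2.3 Related Work

We group earlier work by the way it treats dependence.

**Martingale Limit Theorems:** Martingale methods for adaptive designs and online estimators were developed by van der Laan (2008), van der Laan & Lendle (2014), and Hadad et al. (2021), among others. Kato et al. (2020) present their theorem as a special case of the result of van der Laan & Lendle (2014) in which no rate is needed. Cook et al. (2023) allow unbounded outcomes and use the martingale CLT of Dvoretzky (1972). Zrnic & Candès (2024, Proposition 2) apply that CLT to a sequential mean estimator, assuming variance convergence and a Lindeberg condition. Saco (2026) gives a compact formula for the conditional second moment of the A2IPW score and uses a self-normalized martingale CLT.

**Replacing the Regression Estimator:** Showing that an estimated regression can be replaced by its limit, through a second-moment bound, is standard in double machine learning (Chernozhukov et al., 2018). Sengupta et al. (2025), Saco (2026), and Li & Simchi-Levi (2026) make such replacements in adaptive experiments. Their comparison estimators keep the adaptive assignments, and therefore remain sums of dependent terms. Our orthogonality step is the same kind of argument, but we replace the assignments as well.

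**Comparison with a Non-adaptive Experiment:** The closest work in method is Li & Owen (2023), which extends the two-stage analysis of Hahn et al. (2011). They represent assignments by uniform variables and show that a pooled estimator is asymptotically equivalent to an oracle estimator in the limiting non-adaptive experiment. They consider a fixed number of batches, split the subjects into folds, and impose rates of order $T^{-1/4}$. Wang et al. (2026) also use a coupling, in active inference for $U$-statistics. Thus, neither the coupling nor the orthogonality argument is new by itself. Our observation is that together they prove the fully sequential theorem, with no rates and no batches.

## 3 Asymptotic Normality via Coupling

### 3.1 Oracle Experiment

Let $\tilde\pi(k\mid x)$ be a policy that does not depend on the history, and put $\tilde\eta(x)=\big(\tilde\pi(1\mid x),f^*(1,x),f^*(0,x)\big)$. Using the same subjects and the same $\xi_t$ as in (1), define

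$$\tilde A_t=\mathbb 1\big[\xi_t\le\tilde\pi(1\mid X_t)\big],\qquad \tilde h_t=\psi\big(\tilde A_t,Y_t(\tilde A_t);\tilde\eta(X_t)\big),\qquad \tilde\theta_T=\frac1T\sum_{t=1}^T\tilde h_t.\tag{3}$$

The oracle scores $\tilde h_t$ are i.i.d., because each is the same function of $(X_t,Y_t(0),Y_t(1),\xi_t)$. Kato et al. (2020, Section 3.3) use an estimator of this form as a benchmark for the mean squared error. Here, we compare it with the A2IPW estimator subject by subject.

### 3.2 Asymptotic Distribution of A2IPW

The assumptions below and conclusion (4) are those of Theorem 1 of Kato et al. (2020). Conclusion (5) is additional.

**Theorem 1** (Asymptotic Distribution of A2IPW)**.** *Let Assumption 1 hold. Assume that*

*(i) for a function $\tilde\pi:\{0,1\}\times\mathcal X\to(0,1)$ and every $k\in\{0,1\}$ and $x\in\mathcal X$,*

$$\hat f_{t-1}(k,x)\xrightarrow{\mathrm p}f^*(k,x),\qquad \pi_t(k\mid x,\Omega_{t-1})\xrightarrow{\mathrm p}\tilde\pi(k\mid x);$$

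*(ii) $|\hat f_{t-1}|\le C_3$ for a constant $C_3$.*

*Then,*

$$\sqrt T\big(\hat\theta_T^{\mathrm{A2IPW}}-\theta_0\big)\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2),\qquad \sigma^2=\mathbb E\left[\sum_{k=0}^1\frac{v^*(k,X_t)}{\tilde\pi(k\mid X_t)}+\big(\theta_0(X_t)-\theta_0\big)^2\right].\tag{4}$$

*Moreover,*

$$T\,\mathbb E\Big[\big(\hat\theta_T^{\mathrm{A2IPW}}-\tilde\theta_T\big)^2\Big]\to0.\tag{5}$$

Appendix B gives the proof, which rests on two facts. First, averaging over $\xi_t$ turns both $h_t$ and $\tilde h_t$ into $Y_t(1)-Y_t(0)$, so their differences are uncorrelated over time. Second, the two experiments choose the same action with probability tending to one. When they do, they evaluate the same smooth function at nearby points.

**Remark 2** (Mean Squared Error)**.** Because $T\,\mathbb E[(\tilde\theta_T-\theta_0)^2]=\sigma^2$, conclusion (5) and the triangle inequality in $L^2$ also give $T\,\mathbb E[(\hat\theta_T^{\mathrm{A2IPW}}-\theta_0)^2]\to\sigma^2$.

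### 3.3 Comparison with Existing Proofs

The shortest earlier route known to us combines several of the works in Section 2.3. One calculates the conditional variance of $h_t$, as in Saco (2026, Proposition 5.8), shows that its time average converges, and applies the martingale CLT, as in Cook et al. (2023). This already improves on Appendix C of Kato et al. (2020), but the dependence is still handled inside the cited limit theorem.

In our proof, the dependence is handled by the identity $\mathbb E[(\sum_t d_t)^2]=\sum_t\mathbb E[d_t^2]$ for orthogonal variables. The only variance we calculate is that of the oracle score, which contains no estimation error. Table 1 summarizes the difference.

Table 1: Ingredients of the proofs of Theorem 1.

| | Kato et al. (2020) | Conditional variance route | This paper |
|---|---|---|---|
| Limit theorems for sums | Martingale CLT and martingale law of large numbers | Martingale CLT | CLT for i.i.d. variables |
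| Second moment of $h_t$ | Expanded, with unconditional and conditional limits | Expanded, with a conditional limit | Not calculated |
| Conclusion | (4) | (4) | (4) and (5) |

### 3.4 Extension to Unbounded Outcomes

The coupling does not depend on boundedness. For a fixed policy $\tilde\pi$, define the following function of the history, with values in $[0,\infty]$:

$$\rho_t=\sum_{k=0}^1\int\left\{v^*(k,x)\left|\frac1{\pi_t(k\mid x,\Omega_{t-1})}-\frac1{\tilde\pi(k\mid x)}\right|+\frac{\big(\hat f_{t-1}(k,x)-f^*(k,x)\big)^2}{\pi_t(k\mid x,\Omega_{t-1})}\right\}P_X(\mathrm dx).$$

**Theorem 2** (A2IPW without Boundedness)**.** *Assume that $\mathbb E[Y_t(k)^2]<\infty$ for $k=0,1$, that $\sigma^2$ in (4) is finite, and that $\frac1T\sum_{t=1}^T\rho_t\xrightarrow{\mathrm p}0$. Then, $\sqrt T\big(\hat\theta_T^{\mathrm{A2IPW}}-\tilde\theta_T\big)\xrightarrow{\mathrm p}0$, and (4) holds.*

Appendix C gives the proof. This setting is close to that of Cook et al. (2023). Their convergence conditions concern individual periods, whereas ours concerns a time average, and we do not claim that either statement contains the other.

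## 4 Conclusion

We proved the asymptotic normality of the A2IPW estimator by coupling the adaptive experiment with its non-adaptive limit. The argument reduces the theorem of Kato et al. (2020) to the classical CLT. It also explains why no convergence rate is needed: the errors caused by learning are orthogonal, so only the average of their second moments has to vanish.

## A Preliminaries

Besides Fubini's theorem and Chebyshev's inequality, we use three textbook facts (Durrett, 2010).

**Proposition 1** (Bounded Convergence)**.** If random variables $Z_t$ are bounded by a common constant and $Z_t\xrightarrow{\mathrm p}0$, then $\mathbb E|Z_t|\to0$.

**Proposition 2** (Classical CLT)**.** If $Z_1,Z_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2\in[0,\infty)$, then $T^{-1/2}\sum_{t=1}^TZ_t\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2)$.

**Proposition 3** (Slutsky's Lemma)**.** If $S_T\xrightarrow{\mathrm d}S$ and $R_T\xrightarrow{\mathrm p}0$, then $S_T+R_T\xrightarrow{\mathrm d}S$.

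## B Proof of Theorem 1

*Proof.* We first check that the oracle experiment inherits the assumed bounds. By Proposition 1, $\tilde\pi(k\mid x)=\lim_t\mathbb E[\pi_t(k\mid x,\Omega_{t-1})]$, so $\tilde\pi$ is a measurable policy. Both $\eta_t(x)$ and its limit $\tilde\eta(x)$ lie in the box

$$B=[1/C_1,\,1-1/C_1]\times[-C_3,C_3]^2.$$

Also, $|Y_t(k)|\le C_2$ almost surely, because $0=\mathbb P(A_t=k,|Y_t|>C_2)\ge\mathbb P(|Y_t(k)|>C_2)/C_1$.

Let $M$ bound $\psi$ and its partial derivatives in $\eta$, in absolute value, on the compact set $\{0,1\}\times[-C_2,C_2]\times B$. Put $d_t=h_t-\tilde h_t$, so that $|d_t|\le2M$.

### Step 1: The Differences Are Orthogonal

The vector $\eta_t(X_t)=(q,m_1,m_0)$ does not involve $\xi_t$, and $\mathbb E_{\xi_t}[A_t]=q$. Hence, by (2),

$$\mathbb E_{\xi_t}[h_t]=\big(Y_t(1)-m_1\big)-\big(Y_t(0)-m_0\big)+m_1-m_0=Y_t(1)-Y_t(0).$$

The same calculation applies to $\tilde h_t$, so $\mathbb E_{\xi_t}[d_t]=0$. For $s<t$, the variable $d_s$ does not involve $\xi_t$, and thus $\mathbb E[d_sd_t]=0$. Therefore,

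$$T\,\mathbb E\Big[\big(\hat\theta_T^{\mathrm{A2IPW}}-\tilde\theta_T\big)^2\Big]=\frac1T\sum_{t=1}^T\mathbb E[d_t^2].\tag{6}$$

### Step 2: The Differences Vanish

Let $\Delta_t=\|\eta_t(X_t)-\tilde\eta(X_t)\|$. Because $X_t$ is independent of $\Omega_{t-1}$,

$$\mathbb E[\Delta_t]=\int\mathbb E\big\|\eta_t(x)-\tilde\eta(x)\big\|\,P_X(\mathrm dx)\to0.$$

Here, we used (i) and applied Proposition 1 twice, first for fixed $x$ and then to the integral over $x$.

If $A_t=\tilde A_t$, both experiments observe the same outcome, and the mean value theorem on $B$ gives $|d_t|\le M\Delta_t$. The actions differ only when $\xi_t$ falls between the two assignment probabilities, so $\mathbb P(A_t\ne\tilde A_t)\le\mathbb E[\Delta_t]$. Since $|d_t|\le 2M$ in either case,

$$\mathbb E[d_t^2]\le2M^2\,\mathbb E[\Delta_t]+4M^2\,\mathbb P(A_t\ne\tilde A_t)\le6M^2\,\mathbb E[\Delta_t]\to0.$$

Hence, the average in (6) tends to zero, which proves (5).

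### Step 3: The Oracle Is Asymptotically Normal

By (2) and (3),

$$\tilde h_t-\theta_0=U_1-U_0+\big(\theta_0(X_t)-\theta_0\big),\qquad U_k=\frac{\mathbb 1[\tilde A_t=k]\big(Y_t(k)-f^*(k,X_t)\big)}{\tilde\pi(k\mid X_t)}.$$

Given $X_t$, the action $\tilde A_t$ is independent of $Y_t(k)$. Thus, $\mathbb E[U_k\mid X_t]=0$ and $\mathbb E[U_k^2\mid X_t]=v^*(k,X_t)/\tilde\pi(k\mid X_t)$. Because $U_0U_1=0$ as well, the three terms are centered and orthogonal. The i.i.d. variables $\tilde h_t$ therefore have mean $\theta_0$ and variance $\sigma^2$, and Proposition 2 gives

$$\sqrt T\big(\tilde\theta_T-\theta_0\big)\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2).$$

Together with (5) and Proposition 3, this proves (4). $\square$

## C Proof of Theorem 2

*Proof.* The identity $\mathbb E_{\xi_t}[d_t]=0$ and the CLT for $\tilde\theta_T$ in Appendix B do not use boundedness. By Proposition 3, it suffices to show that $T^{-1/2}\sum_{t=1}^Td_t\xrightarrow{\mathrm p}0$.

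### Step 1: Bound for One Period

Fix $t$. Write $q_k=\pi_t(k\mid X_t,\Omega_{t-1})$ and $\tilde q_k=\tilde\pi(k\mid X_t)$, and define the weights $w_k=\mathbb 1[A_t=k]/q_k$ and $\tilde w_k=\mathbb 1[\tilde A_t=k]/\tilde q_k$. Then, $d_t=D_1-D_0$, where

$$D_k=(w_k-\tilde w_k)\big(Y_t(k)-f^*(k,X_t)\big)+(1-w_k)\big(\hat f_{t-1}(k,X_t)-f^*(k,X_t)\big).$$

The values of $\xi_t$ that give $A_t=k$ and those that give $\tilde A_t=k$ form nested intervals of lengths $q_k$ and $\tilde q_k$. Hence,

$$\mathbb E_{\xi_t}\big[(w_k-\tilde w_k)^2\big]=\frac1{q_k}+\frac1{\tilde q_k}-\frac{2\min(q_k,\tilde q_k)}{q_k\tilde q_k}=\left|\frac1{q_k}-\frac1{\tilde q_k}\right|,\qquad \mathbb E_{\xi_t}\big[(1-w_k)^2\big]=\frac1{q_k}-1.$$

The square of a sum of four terms is at most four times the sum of their squares. Integrating over $\xi_t$ and then over $(X_t,Y_t(0),Y_t(1))$, we obtain

$$\mathbb E[d_t^2\mid\Omega_{t-1}]\le4\rho_t.\tag{7}$$

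### Step 2: Bound for the Sum

Fix $\varepsilon,\delta>0$, and let $I_t=\mathbb 1[\rho_1+\dots+\rho_t\le\varepsilon T]$. This is a function of $\Omega_{t-1}$, and $\sum_{t=1}^TI_t\rho_t\le\varepsilon T$, with the convention $0\cdot\infty=0$. By (7), the variables $I_td_t$ are square integrable. They are orthogonal by the argument in Step 1 of Appendix B. Therefore,

$$\mathbb E\left[\Big(\sum_{t=1}^TI_td_t\Big)^2\right]\le4\,\mathbb E\left[\sum_{t=1}^TI_t\rho_t\right]\le4\varepsilon T.$$

On the event $\sum_{t=1}^T\rho_t\le\varepsilon T$, we have $I_1=\dots=I_T=1$. Chebyshev's inequality now gives

$$\mathbb P\left(\Big|\sum_{t=1}^Td_t\Big|>\delta\sqrt T\right)\le\mathbb P\left(\frac1T\sum_{t=1}^T\rho_t>\varepsilon\right)+\frac{4\varepsilon}{\delta^2}.$$

Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$
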